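# A Collusion Pattern Under Which the Optimal Message Size in PIR Is Unbounded but at Most Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private information retrieval (PIR) under a collusion pattern, a client retrieves one of $K$ replicated messages while hiding its index from prescribed sets of servers. The known results on the smallest message size that achieves capacity are of two kinds: independent of $K$, or exponential in $K$. In particular, the hitting-number bound of Dornadula, Pant, Kurri, and Krishnan (2026) does not depend on $K$.

We show that a third behavior occurs for zero-error schemes whose rate is measured by expected download. We construct a fixed collusion pattern on 90 servers under which every capacity-achieving scheme needs messages of at least $\frac12\log_2K$ bits, while $O(K)$ bits suffice. For linear schemes over fields with at least $10^7K$ elements, we prove that the optimal sub-packetization under this pattern is $\Theta(K/\log K)$. The lower bound for linear schemes holds over every finite field.

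## I. Introduction

In PIR under a collusion pattern $\mathcal P$, each of $N$ servers stores the same $K$ messages. A client must retrieve one of them so that no set of servers in $\mathcal P$ learns which. The *rate* of a scheme is the message size divided by the expected download, and the *capacity* is the best possible rate. The capacity is known without collusion [1], when any $T$ servers may collude [2], and for arbitrary patterns [3].

If messages consist of $L$ symbols from an alphabet $\mathcal X$, then $L$ is the *sub-packetization* and $L\log_2|\mathcal X|$ is the *message size*. In the schemes of [1]–[3], $L$ is exponential in $K$. For downloads of fixed length this is unavoidable. The optimal value is then $N^{K-1}$ without collusion [4], and $d(N/d)^{K-1}$ with $d=\gcd(N,T)$ for linear schemes under $T$-collusion [5]. Tian, Sun, and Chen [6] found that, without collusion, variable-length answers reduce the message size to $N-1$ bits.

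Dornadula, Pant, Kurri, and Krishnan [7] took up the variable-length problem for arbitrary patterns. They discard colluding sets that have weight zero in an optimal fractional cover, and bound the message size of uniformly decomposable schemes from below by a hitting number. This number is at most $N$. They attain it for cyclically $T$-contiguous collusion with $T\mid N$, and for disjoint unions of such patterns, by running the scheme of [6] on servers that do not collude.

These results suggest that every pattern has either a bounded or an exponential optimal message size. We show that this is false. Our contributions concern one explicit pattern $\mathcal P^\star$, which does not depend on $K$.

- We derive structural properties of capacity-achieving schemes with short messages under $\mathcal P^\star$, without assuming decomposability (Theorem 1).
- We prove that every capacity-achieving scheme has message size at least $\frac12\log_2K$ (Theorem 2). Every linear one has $L\ge K/(25\log_5K)$ (Theorem 3).
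- We construct a capacity-achieving linear scheme with $L=O(K/\log K)$ over every finite field with at least $10^7K$ elements (Theorem 4). The general scheme of [3] needs exponential $L$ for this pattern.

To our knowledge, no pattern with unbounded but subexponential optimal message size was previously known.

## II. System Model and Preliminaries

*Notation.* We write $[1:K]=\{1,\dots,K\}$. For $J\subseteq[1:K]$, $J^c$ is the complement of $J$, and $J+k$ means $J\cup\{k\}$. A set used as a subscript denotes a tuple.

We use the model of [6], [7]. The messages $W_1,\dots,W_K$, with $K\ge2$, are independent and uniform on $\mathcal X^L$. To retrieve $W_k$, the client computes queries from $k$ and a private random key, which takes finitely many values and is independent of the messages. Server $n$ returns an answer $A_n\in\mathcal Y^{\ell_n}$. The answer is a function of its query and the messages, and the length $\ell_n$ is a function of its query. Both alphabets are finite and have at least two elements. There are two requirements.

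- *Correctness:* the queries and answers determine $W_k$.
- *Privacy:* for each $\mathcal T\in\mathcal P$, the joint law of the queries to $\mathcal T$ does not depend on $k$.

Subsets of colluding sets are also colluding sets. Put
$$\Lambda=\frac{L\log|\mathcal X|}{\log|\mathcal Y|}.$$
The rate is $\Lambda/\mathbb E\sum_n\ell_n$. By [3, Theorem 1], the capacity is
$$C_{\mathcal P}=\big(1+1/S^*+\dots+(1/S^*)^{K-1}\big)^{-1},$$
where $S^*$ is the maximum of $\sum_ny_n$ over $y\ge0$ with $\sum_{n\in\mathcal T}y_n\le1$ for all $\mathcal T\in\mathcal P$.

**Definition 1.** A scheme is *linear* over a finite field $\mathbb F$ if $\mathcal X=\mathcal Y=\mathbb F$ and, for each query, every answer symbol is a linear form in the $KL$ message symbols.

Linear schemes are uniformly decomposable in the sense of [6], [7].

A *$k$-query* is a tuple of queries that has positive probability when $W_k$ is desired. A *view* of a colluding set is the restriction of such a tuple to that set. By privacy, every view extends to a $k$-query for every $k$.

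For a fixed tuple of queries and a set $\mathcal T$ of servers, define
$$r_{\mathcal T}(J)=H(A_{\mathcal T}\mid W_{J^c}),\qquad \ell_{\mathcal T}=\sum_{n\in\mathcal T}\ell_n,$$
with entropy in base $|\mathcal Y|$. Both depend only on the queries to $\mathcal T$. We write $r_{\mathcal T}(j)$ for $r_{\mathcal T}(\{j\})$, and drop the subscript when $\mathcal T$ contains all servers.

**Proposition 1.** The function $r_{\mathcal T}$ is nondecreasing and subadditive. If $\mathcal T\subseteq\mathcal T'$, $J\subseteq J'$, and $r_{\mathcal T'}(J)=r_{\mathcal T'}(J')$, then $r_{\mathcal T}(J)=r_{\mathcal T}(J')$.

*Proof.* We have $r_{\mathcal T}(J')-r_{\mathcal T}(J)=I(W_{J'\setminus J};A_{\mathcal T}\mid W_{J'^c})$. This is nonnegative and nondecreasing in $\mathcal T$. Since the messages are independent, it is at most $r_{\mathcal T}(J'\setminus J)$. ∎

## III. The Collusion Pattern and the Properties of Its Capacity-Achieving Schemes

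**Definition 2.** For each of the 15 edges $e$ of the complete graph on $[1:6]$, take a *cluster* $G_e$ consisting of five *ordinary* servers and one *spare* server $z_e$. A *pair* is a set of two ordinary servers in the same cluster. The pattern $\mathcal P^\star$ on these 90 servers has the following colluding sets.

- **C1.** The union of the three clusters of a perfect matching.
- **C2.** The union of any pair and any cluster.
- **C3.** For a partition of $[1:6]$ into two triangles, one pair from each of the six triangle edges, together with the spare servers of the nine other edges.

Fix a 1-factorization, that is, a partition of the edges into five perfect matchings. We call the corresponding five sets of type C1 the *parties*, and denote them by $\mu$.

The parties partition the servers, so $S^*\le5$. Give weight $1/15$ to each ordinary server and weight $0$ to each spare server. Sets of types C1, C2, and C3 then have weights $1$, at most $7/15$, and $4/5$. The total weight is 5, so $S^*=5$.

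*Remark 1.* By complementary slackness, the maximal sets of types C2 and C3 have weight zero in every optimal fractional cover. The reduction in [7, Section III] therefore discards them. Under C1 alone, we can pick one server from each of the five clusters at a vertex and achieve capacity with 4-bit messages by [6]. Theorem 2 below thus shows that this reduction, which preserves capacity, does not preserve the optimal message size.

Put $D=\Lambda/4$. For a tuple of queries, define
$$\delta_\mu(J)=D-r_\mu(J),\qquad U=5D-\sum_{n\text{ ordinary}}\ell_n,\qquad Z(j)=\sum_er_{z_e}(j).$$
The *saving* of a pair $P$ on message $j$ is $\kappa_P(j)=\ell_P-r_P(j)\ge0$. Let $\kappa(j)$ be its average over all pairs. Finally, for $f\subseteq[1:K]$, let $\beta(f)=(4/5)^{|f|}(1/5)^{K-|f|}$.

**Theorem 1.** Consider a capacity-achieving scheme under $\mathcal P^\star$ for which $\Lambda$ is an integer smaller than $K$. Then $D$ is an integer, and the following properties hold.

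**P1.** *Row structure.* Each view of a party $\mu$ determines a multiset of $D$ subsets of $[1:K]$, called its *rows*, such that $r_\mu(J)$ is the number of rows that meet $J$. In every $k$-query, $r_{\mathcal T}([1:K])=\ell_{\mathcal T}$ for all $\mathcal T$, and for $J\not\ni k$,
$$\delta_\mu(J)=D-r(J)=\sum_{\mu'}\delta_{\mu'}(J+k).\tag{1}$$

**P2.** *Distribution of rows given a pair.* Let $\nu(f)$ be the number of rows equal to $f$ among all five parties. Conditioned on any view of any pair, $\nu(f)$ has mean $5D\beta(f)$.

**P3.** *Need for the spare servers.* We have $U=\nu(\emptyset)+\sum_e\ell_{z_e}$ and $\mathbb EU\ge1$.

**P4.** *Cost of the spare servers.* In every $k$-query, for $j\ne k$,
$$\tfrac35Z(j)\le r(j)-\tfrac45D+\tfrac4{25}U+6\kappa(j).\tag{2}$$

*Proof Sketch.* As in [6], [7], we require equality throughout the capacity converse. Möbius inversion of these equalities gives P1, and the sets C2 give P2. The total download must fluctuate, but by P2 it is uncorrelated with the answer length of every ordinary server. This gives P3. Averaging over the sets C3 gives P4. The full proof is in Appendix A.

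## IV. Lower Bounds on the Message Size and an Order-Optimal Linear Scheme

### A. Lower Bounds

**Theorem 2.** Every capacity-achieving scheme under $\mathcal P^\star$ satisfies
$$L\log_2|\mathcal X|\ge\tfrac12\log_2K.$$

**Theorem 3.** Every capacity-achieving linear scheme under $\mathcal P^\star$, over any finite field, satisfies
$$L\ge\frac{K}{25\log_5K}.$$

*Proof Sketch.* Properties P3 and P4 force pairs to make savings. If $K$ is exponentially larger than $D$, many messages lie in exactly the same rows, and P2 rules out savings on such messages. This gives Theorem 2. In a linear scheme, the savings of some pair total $\Omega(K)$, while P2 limits the total to $O(L\log L)$. The full proofs are in Appendices B and C.

### B. The Optimal Sub-Packetization of Linear Schemes

**Theorem 4.** Let $K\ge6$, and let $c\ge2$ be the least integer with $c\,5^{2c-3}\ge K$. Over every finite field with at least $10^7K$ elements, there is a capacity-achieving linear scheme under $\mathcal P^\star$ with
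$$L=24\cdot25^c=O(K/\log K).$$

The proof is in Appendix D. Choosing a field of size at most $2\cdot10^7K$ gives messages of $O(K)$ bits, and hence the following corollary.

**Corollary 1.** Under $\mathcal P^\star$:

1. The optimal message size is $\Omega(\log K)$ and $O(K)$, both among all schemes and among uniformly decomposable schemes.
2. Among linear schemes, with a free choice of field, it is $\Omega(K/\log K)$ and $O(K)$.
3. Among linear schemes over any finite field with at least $10^7K$ elements, the optimal sub-packetization is $\Theta(K/\log K)$.

*Remark 2.* We do not know whether the bound of Theorem 3 extends to nonlinear schemes, or whether Theorem 4 holds over a field of constant size. The constants have not been optimized.

### C. An Illustrative Example

Take $K=375$, so that $c=3$ and $L=375{,}000$. A linear scheme with a fixed download length would need $5^{374}\mid L$, since $L/C_{\mathcal P^\star}$ would have to be an integer.

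In our scheme, an ordinary server returns at most 6250 symbols and a spare server at most 2. A set of type C3 therefore returns at most $75{,}018$ symbols. An undesired message contributes only $75{,}000$ dimensions to all the answers together. If more symbols than this involved it, the set would see a linear dependence revealing that the message is undesired.

To prevent this, we split the messages into 125 blocks of three. Each ordinary server omits each block from two of its symbols. At most $74{,}994$ symbols of the set then involve any given message.

## Appendix A: Proof of Theorem 1

The first two lemmas apply to every capacity-achieving scheme under $\mathcal P^\star$.

**Lemma 1.** In every $k$-query, $r_{\mathcal T}([1:K])=\ell_{\mathcal T}$ for all $\mathcal T$. For every $J\not\ni k$ and every party $\mu$,
$$r_\mu(J)=r(J),\qquad \sum_{\mu'}r_{\mu'}(J+k)=r(J+k)=\Lambda+r(J).\tag{3}$$
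Moreover, for every colluding set $\mathcal T$ and every $J\subseteq[1:K]$,
$$r_{\mathcal T}(J)=\sum_er_{\mathcal T\cap G_e}(J).\tag{4}$$

*Proof.* For $J\not\ni k$, correctness gives $r(J+k)=\Lambda+r(J)$. Hence
$$\sum_\mu r_\mu(J+k)\ge r(J+k)=\Lambda+r(J)\ge\Lambda+\tfrac15\sum_\mu r_\mu(J).$$
By privacy, $\rho(J)=\mathbb E\sum_\mu r_\mu(J)$ does not depend on the desired index. Thus $\rho(J+k)\ge\Lambda+\rho(J)/5$. Along any maximal chain of subsets of $[1:K]$, this yields
$$\mathbb E\sum_n\ell_n\ge\rho([1:K])\ge\Lambda(1+5^{-1}+\dots+5^{1-K}).$$
At capacity the two ends are equal. Every step from $J$ to $J+k$ lies on some maximal chain, so all these inequalities are equalities for every $k$-query. This gives (3). It also gives $r([1:K])=\sum_n\ell_n$, so the answers are jointly uniform.

By (3), in a $k$-query the answers of the five parties are independent given $W_{J^c}$ whenever $k\in J$. The same argument applies to every 1-factorization.

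Each perfect matching is absent from some 1-factorization, since permutations of the vertices act transitively on the 15 matchings. In such a factorization its three edges lie in three different matchings, because two disjoint edges determine the third. So the three clusters within each party are conditionally independent as well, and hence all 15 clusters are.

To obtain (4) for $J\neq\emptyset$, extend the view of $\mathcal T$ to a $k$-query with $k\in J$. ∎

Since $\Lambda=4D$, equation (3) implies (1). By Möbius inversion, each view of a party $\mu$ determines unique real numbers $\nu_\mu(f)$ such that
$$\delta_\mu(J)=\sum_{f\cap J=\emptyset}\nu_\mu(f)\qquad\text{for all }J.$$
They sum to $D$, and $\nu_\mu(\emptyset)=D-\ell_\mu$.

**Lemma 2.** For every view of a party $\mu$:

1. $\nu_\mu(f)\ge0$ for all $f\neq\emptyset$.
2. $\Lambda-\nu_\mu(\{k\})$ is an integer for every $k$, and $\sum_k\nu_\mu(\{k\})\le\Lambda$.
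3. If $\Lambda$ is an integer smaller than $K$, then $D$ and all $\nu_\mu(f)$ are nonnegative integers.

*Proof.* Invert (1) over the subsets of $[1:K]\setminus\{k\}$. In a $k$-query, for $f\not\ni k$, this gives $\nu_\mu(f)+\nu_\mu(f+k)=\sum_{\mu'}\nu_{\mu'}(f)$. Equivalently,
$$\nu_\mu(f+k)=\sum_{\mu'\ne\mu}\nu_{\mu'}(f).\tag{5}$$
Also, $\nu_\mu(\{k\})=r_\mu([1:K])-r_\mu([1:K]\setminus\{k\})\ge0$. Every view extends to a $k$-query for every $k$, so part 1 follows from (5) by induction on $|f|$.

Taking $f=\emptyset$ in (5) gives $\nu_\mu(\{k\})=\Lambda-\sum_{\mu'\ne\mu}\ell_{\mu'}$. As this is nonnegative for each party, every party has total length at most $\Lambda$. Therefore
$$\sum_k\nu_\mu(\{k\})\le\sum_{f\ne\emptyset}\nu_\mu(f)=\ell_\mu\le\Lambda,$$
which proves part 2.

Now let $\Lambda<K$ be an integer. By part 2 and (5), $\nu_\mu(f)$ is an integer for $f\ne\emptyset$, and $\nu_\mu(\{k\})=0$ for some $k$. Extend the view to a $k$-query. Then (5) gives
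$$\sum_{\mu'\ne\mu}\nu_{\mu'}(\emptyset)=0,\qquad 4\sum_{\mu'}\nu_{\mu'}(\emptyset)=\sum_{\mu'}\nu_{\mu'}(\{k\})\ge0.$$
Hence $\nu_\mu(\emptyset)\ge0$. This holds for every view of every party, so each term of the first sum is zero. Thus $D=\ell_{\mu'}$ for $\mu'\neq\mu$. It follows that $D$ and $\nu_\mu(\emptyset)$ are integers. ∎

*Proof of P1.* Take $\nu_\mu(f)$ copies of each $f$ as the rows of $\mu$, and apply Lemmas 1 and 2.

*Proof of P2.* Let $\Delta(J)=\sum_\mu\delta_\mu(J)$. By (4), $\Delta(J)=5D-\sum_er_{G_e}(J)$.

Fix a view $q_P$ of a pair $P$. Since $P\cup G_e$ colludes for every $e$, the mean $\mathbb E[\Delta(J)\mid q_P]$ does not depend on the desired index. By (1), $\Delta(J+k)=\Delta(J)/5$ in every $k$-query with $k\notin J$. Hence
$$\mathbb E[\Delta(J)\mid q_P]=5D\cdot5^{-|J|}=5D\sum_{f\cap J=\emptyset}\beta(f).\tag{6}$$
Möbius inversion gives P2.

*Proof of P3.* The identity follows from $\nu(\emptyset)=5D-\sum_n\ell_n$.

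Let $\varepsilon=\mathbb E\nu(\emptyset)=5^{1-K}D>0$. Every ordinary server $n$ lies in a pair, so P2 gives $\mathbb E[\ell_n\nu(\emptyset)]=\varepsilon\,\mathbb E\ell_n$. Since $U\ge\nu(\emptyset)$ and $\nu(\emptyset)$ is a nonnegative integer,
$$\varepsilon\,\mathbb EU=\mathbb E[U\nu(\emptyset)]\ge\mathbb E[\nu(\emptyset)^2]\ge\varepsilon.$$

*Proof of P4.* For a set $\mathcal T$ of type C3, equation (4) gives
$$\sum_P\big(\ell_P-\kappa_P(j)\big)+\sum_{z_e\in\mathcal T}r_{z_e}(j)=r_{\mathcal T}(j)\le r(j),$$
where $P$ ranges over its six pairs. Average over all such sets. Each ordinary server is included with probability $\frac25\cdot\frac25$, and each spare server with probability $\frac35$. We obtain
$$\tfrac4{25}(5D-U)-6\kappa(j)+\tfrac35Z(j)\le r(j),$$
which is (2). ∎

## Appendix B: Proof of Theorem 2

Let $B=L\log_2|\mathcal X|$, so that $\Lambda\le B$. We must show that $K\le4^B$.

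Suppose first that $\Lambda$ is not an integer. Lemma 2 gives $K(\Lambda-\lfloor\Lambda\rfloor)\le\Lambda$. The integer $|\mathcal Y|^{\lfloor\Lambda\rfloor}$ is smaller than the integer $2^B$, so
$$(\Lambda-\lfloor\Lambda\rfloor)\log_2|\mathcal Y|\ge\log_2\frac{2^B}{2^B-1}\ge2^{-B}.$$
Hence $K\le B2^B\le4^B$.

The case $\Lambda\ge K$ is immediate, so we may assume that Theorem 1 applies. For integers $D\ge1$ we have $25D(D+1)2^D\le256^D\le4^B$. It therefore suffices to derive a contradiction from
$$K>25D(D+1)2^D.\tag{7}$$

*Choice of a query.* In a view of a party, call two messages *equivalent* if they lie in exactly the same rows. There are at most $2^D$ classes.

Choose the desired index $k$ uniformly and run the scheme. The view of each party is independent of $k$. So the probability that the class of $k$ has size at most $D+1$ for some party is at most $5(D+1)2^D/K$. By (7), this is less than $1/(5D)$.

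On the other hand, $U$ is an integer in $[0,5D]$ with mean at least 1, so $\Pr(U\ge1)\ge1/(5D)$. We can therefore fix a $k$-query with $U\ge1$ in which, for every party $\mu$, the set $J_\mu$ of other messages equivalent to $k$ has at least $D+1$ elements. Pick $j_\mu\in J_\mu$.

*There are no savings on $j_\mu$.* Let $P$ be a pair, with view $q_P$ in the fixed query. By (6), the expected number of rows missing the fixed set $J_\mu$, given $q_P$, is at most $D5^{-D}<1$. So in some query extending $q_P$, every row meets $J_\mu$. Applying Proposition 1 to the party containing $P$ gives $r_P(J_\mu)=r_P([1:K])=\ell_P$.

In the fixed query, $r(J_\mu)=r_\mu(J_\mu)=r_\mu(j_\mu)=r(j_\mu)$. Proposition 1 now gives $r_P(j_\mu)=r_P(J_\mu)=\ell_P$. Thus $\kappa(j_\mu)=0$.

*The spare servers depend on these messages.* Let $\mu\ne\mu'$ and $J=\{j_\mu,j_{\mu'}\}$. By equivalence and (1),
$$\delta_\mu(J+k)=\delta_{\mu'}(J+k)=D-r(J).$$
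All terms of the sum in (1) are nonnegative, so $r(J)=D$. Hence every row of every party meets $J$. It follows that $\nu(\emptyset)=0$ and, by Proposition 1, that $r_{z_e}(J)=\ell_{z_e}$ for all $e$.

Subadditivity and P3 give $Z(j_\mu)+Z(j_{\mu'})\ge U$. Summing over the ten choices of $\{\mu,\mu'\}$ gives $\sum_\mu Z(j_\mu)\ge\frac52U$.

*Contradiction.* By (3), $\sum_\mu r(j_\mu)=\sum_\mu r_\mu(k)=4D$. Summing (2) over the five messages $j_\mu$ therefore gives $\frac32U\le\frac45U$. This is impossible for $U\ge1$. ∎

## Appendix C: Proof of Theorem 3

For a linear scheme, $\Lambda=L$. The bound is trivial if $K<40$ or $L\ge K$. We assume that $K\ge40$ and $L<K$, so Theorem 1 applies.

Let $E_\mu$ be the space spanned by the linear forms that party $\mu$ returns. The *support* of a form is the set of messages it involves.

**Lemma 3.** The space $E_\mu$ has a basis whose supports are exactly the nonempty rows of $\mu$. For each $j$, the $W_j$-parts of the basis forms that involve $W_j$ are linearly independent.

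*Proof.* Let $N_\mu(J)\subseteq E_\mu$ consist of the forms that involve no message in $J$. Its dimension is $\ell_\mu-r_\mu(J)$. Write $N_j=N_\mu(\{j\})$.

Fix $k$ and extend the view to a $k$-query. The five spaces $E_{\mu'}$ are independent by Lemma 1. Let $I$ be the image of their sum under deletion of the $W_k$-part. For $J\not\ni k$, let $I(J)\subseteq I$ consist of the forms that involve no message in $J$. By (3),
$$\dim I(J)=\sum_n\ell_n-L-r(J)=\sum_{\mu'}\dim N_{\mu'}(J+k).$$
Each $N_{\mu'}(J+k)$ lies in $I(J)$, so $I(J)=\bigoplus_{\mu'}N_{\mu'}(J+k)$.

Compose the deletion map $E_\mu\to I$ with the projection of $I=I(\emptyset)$ onto its summand $N_k$. This is a projection $\Pi_k$ of $E_\mu$ onto $N_k$. By the decomposition of $I(\{j\})$, it maps each $N_j$ into itself.

We claim that any space with such subspaces and projections has a basis containing a basis of every $N_j$. If every $N_j$ is zero or the whole space, any basis works. Otherwise, some $k$ gives a nontrivial decomposition $N_k\oplus\ker\Pi_k$, and every $N_j$ splits along it. Each summand inherits the hypothesis: restrict each $\Pi_i$ to the summand and project back onto the summand. The claim follows by induction on the dimension.

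For such a basis, the independence statement is immediate. Moreover, $r_\mu(J)$ counts the basis forms whose supports meet $J$. By P1 and Möbius inversion, these supports are the nonempty rows. ∎

The next lemma uses the geometric decay of a dimension, a strategy used in [8] for storage codes. The choice of $V_0$ is the usual slope argument behind Harder–Narasimhan filtrations.

**Lemma 4.** Every view of a pair $P$ satisfies $\sum_j\kappa_P(j)\le D\log_5(5D^2)$.

*Proof.* Let $V=\mathbb F^{\ell_P}$ be the space of answers of $P$. We have $\dim V\le D$, and may assume $V\ne0$. Let $C_j\subseteq V$ consist of the answers obtained when all messages other than $W_j$ are zero. Its codimension is $\kappa_P(j)$.

For a subspace $V'\subseteq V$, put
$$s(V')=\sum_j\big(\dim(V'+C_j)-\dim C_j\big),\qquad \lambda=\frac{s(V)}{\dim V}.$$
Since $s(V)=\sum_j\kappa_P(j)$, it suffices to prove that $5^\lambda\le5D^2$.

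Among the proper subspaces with $s(V_0)\le\lambda\dim V_0$, choose $V_0$ of largest dimension. The zero subspace qualifies, so $V_0$ exists. Every $V'\supseteq V_0$ then satisfies $s(V')-s(V_0)\ge\lambda\dim(V'/V_0)$. Writing bars for images in $V/V_0$, this says that
$$\sum_j\big(\dim\bar V'-\dim(\bar V'\cap\bar C_j)\big)\ge\lambda\dim\bar V'.$$
So intersecting any subspace of $V/V_0$ with $\bar C_j$, for uniform $j$, multiplies its dimension by at most $1-\lambda/K$ in expectation.

Draw independent uniform indices, the number of draws being Poisson with mean $K\ln5$. The set of indices drawn has law $\beta$. Therefore
$$\sum_f\beta(f)\dim\bigcap_{j\in f}\bar C_j\le D\,5^{-\lambda}.\tag{8}$$

Now take any query extending the view of $P$. Let $y_1,y_2,\dots$ be the basis from Lemma 3 for the party containing $P$, with supports $f_1,f_2,\dots$. The answer of $P$ equals $\sum_iy_i(W)v_i$ for some vectors $v_i$. These vectors span $V$, since the answer is uniform.

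If $j\in f_i$, Lemma 3 lets us choose $W_j$, with the other messages zero, so that $y_i=1$ and all other basis forms vanish. Hence $v_i\in\bigcap_{j\in f_i}C_j$. Some $v_i$ lies outside $V_0$. So every query extending the view has a row $f$ with $\bigcap_{j\in f}\bar C_j\ne0$.

By P2 and (8), the expected number of such rows is at most $5D^2\,5^{-\lambda}$. This quantity must therefore be at least 1. ∎

We now bound the savings from below. Let $\Theta$ be the number of rows of size less than $K/2$, including empty rows, among all five parties. By P2,
$$\mathbb E\Theta\le5D\sum_f\beta(f)4^{K/2-|f|}=5D(4/5)^K\le\tfrac1{50},$$
where we used $D<K/4$ and $K\ge40$.

Write the forms of a spare server $z$ in the basis of Lemma 3. The coefficient matrix has rank $\ell_z$, so we can select $\ell_z$ basis forms whose columns are independent. By Lemma 3, $r_z(j)$ is at least the number of selected forms that involve $W_j$.

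Each party has three spare servers, so each basis form is selected at most three times. Using the identity in P3, we get
$$\frac1K\sum_jZ(j)\ge\tfrac12(U-3\Theta).$$

Take expectations in (2), with any desired index $k\ne j$. By (1) and (6), $\mathbb Er(j)=\frac45D$. The other expectations do not depend on $k$. Averaging over $j$ and using $\mathbb EU\ge1$ gives
$$\frac6K\sum_j\mathbb E\kappa(j)\ge\Big(\frac3{10}-\frac4{25}\Big)\mathbb EU-\frac9{10}\mathbb E\Theta\ge\frac6{50}.$$
Thus some view of some pair has $\sum_j\kappa_P(j)\ge K/50$. Lemma 4 now gives
$$\frac K{50}\le D\log_5(5D^2)\le\frac L2\log_5K.\qquad∎$$

## Appendix D: Proof of Theorem 4

We run correlated copies of the five-server scheme of [6] and mix their answers within each cluster. As in [2], a random change of basis in each message hides the coefficients. We will use twice the fact that a nonzero polynomial of degree less than $|\mathbb F|$ in each variable takes a nonzero value over $\mathbb F$.

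Put $m=5^c$, $R=m^2$, and $M=\lceil K/c\rceil$. Then $M\le R/125$.

If $c\ge3$, minimality gives $K>(c-1)5^{2c-5}$, so $R<5^5K/(c-1)$. Since also $K\le125^c$, we have $L=24R=O(K/\log K)$. In all cases $K\ge3c$.

### 1) A code indexed by the plane

Split the messages into blocks $J_1,\dots,J_M$, each of size $c$ except that the last may be smaller. Choose distinct polynomials $g_t(x)=a_tx^2+b_tx$ over $\mathbb F_m$, with $g_1=0$, $g_2=x$, and $g_3=2x$.

Identify $\mathbb F_m$ with $\mathbb F_5^c$ as a vector space. To each *point* $p=(x,y)\in\mathbb F_m^2$, assign a vector $\gamma(p)\in\mathbb F_5^K$. Its part in block $J_t$ consists of the first $|J_t|$ coordinates of $y-g_t(x)$.

Given a *shift* $s\in\mathbb F_5^K$, call $p$ *on for $j$* if $\gamma_j(p)+s_j\ne0$. Call $p$ *live* if it is on for some message, and *dead* otherwise.

**Lemma 5.** The following hold for every shift $s$.

1. Exactly $4R/5$ points are on for each $j$.
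2. For each $k$, the five shifts $s+a\mathbf e_k$, $a\in\mathbb F_5$, have at most one dead point in total. Here $\mathbf e_k$ is the $k$-th unit vector.
3. There are sets of points $O_1(s),\dots,O_M(s)$ with these properties:
   - No point of $O_t(s)$ is on for a message in $J_t$.
   - One can choose ten live points from each $O_t(s)$, with all choices distinct.
   - For each $j$, one can choose ten points that are on for $j$ from each $O_t(s)$ with $j\notin J_t$, with all choices distinct.

*Proof.* Part 1 holds because $\gamma_j(x,y)$ is uniform when $y$ is uniform.

If $\gamma(p)$ and $\gamma(p')$ agree on two of the first three blocks, then $p=p'$. So distinct points have vectors at Hamming distance at least 2, which gives part 2.

For part 3 we use graphs of polynomials, as in the designs of [9]. Let $O_t(s)$ be the curve $y=g_t(x)+\theta_t$, where the first $|J_t|$ coordinates of $\theta_t$ equal $-s_{J_t}$ and any others are zero. This gives the first property. Each curve has $m$ points, at least $m-1$ of which are live. Two curves share at most two points.

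Let $j\in J_{t'}$ with $t'\ne t$. On $O_t(s)$, the value $\gamma_j+s_j$ equals $\phi(ax^2+bx)$ plus a constant, where $\phi$ is a coordinate functional and $(a,b)\ne(0,0)$.

This function of $x$ is not constant. Otherwise $\phi(bx)$ and $\phi(ax^2)$, the odd and even parts of $\phi(ax^2+bx)$, would both vanish identically. The first forces $b=0$, and polarizing the second forces $a=0$. The function has degree at most 2 over $\mathbb F_5$, so by the Schwartz–Zippel lemma it has at most $2m/5$ zeros.

In both selection problems, each relevant curve therefore offers at least $3m/5$ eligible points. Any $h\le m/5$ curves together offer at least
$$\frac{3hm}5-h(h-1)\ge\frac{2hm}5\ge10h$$
points, since $m\ge25$. Any larger family offers at least $2R/25\ge10M$ points. Hall's theorem gives the required choices. ∎

### 2) The symbols to be retrieved

The client draws uniform shifts $u_1,\dots,u_6\in\mathbb F_5^K$ and uniform invertible $L\times L$ matrices $T_1,\dots,T_K$ over $\mathbb F$, all independently. Put $W_j'=T_jW_j$.

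Index the $24R$ symbols of $W'_j$ as $W'_j(v,p,a)$, where $v\in[1:6]$ is a *stripe*, $p$ is a point, and $a\in\mathbb F_5\setminus\{0\}$. Set $W'_j(v,p,0)=0$.

Color the five matchings of the 1-factorization by the elements of $\mathbb F_5$, and let $\chi(e)$ be the color of edge $e$. The five edges at any vertex have distinct colors. To retrieve $W_k$, give cluster $G_e$ the shift
$$s^{e,v}=u_v+\chi(e)\mathbf e_k$$
in each of its two stripes $v\in e$. The cluster is responsible for the symbols
$$Y_e(v,p)=\sum_jW'_j\big(v,p,\gamma_j(p)+s^{e,v}_j\big),\qquad v\in e.$$
A *position* $(v,p)$ is on, live, or dead for $G_e$ according to the shift $s^{e,v}$. Let $d_e\in\{0,1,2\}$ be the number of dead positions.

### 3) Distribution within a cluster

For each cluster and each value of its two shifts, we fix $2R-d_e$ vectors over $\mathbb F$, indexed by the live positions. This choice does not depend on $k$.

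- Three ordinary servers get $2R/5$ vectors each, and the other two get $2R/5-1$ each.
- For each block $t$, two vectors of each ordinary server are *labeled* $t$. They are supported on the positions $(v,p)$ with $p\in O_t(s^{e,v})$. The remaining vectors of ordinary servers are unrestricted.
- The spare server gets one vector for each stripe that has no dead position. It is supported on that stripe.

A vector is *active for $j$* unless it is labeled by the block containing $j$. Inactive vectors vanish at all positions that are on for $j$. Each pair has at most $4R/5-4$ active vectors.

**Lemma 6.** The vectors can be chosen so that:

- (a) they form a basis;
- (b) for each pair, each $j$, and each $v\in e$, the active vectors of the pair remain independent when restricted to the positions of stripe $v$ that are on for $j$;
- (c) each spare vector is nonzero at every position of its stripe.

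*Proof.* Treat all permitted entries as distinct indeterminates. Suppose a family of vectors can be matched to distinct permitted positions. Then the corresponding minor is a nonzero polynomial, of degree at most 1 in each variable.

For (a), use Lemma 5 to match the $10M$ labeled vectors to live positions in one stripe. Since $10M<R$, each spare vector can be matched to an unused position in its own stripe. The unrestricted vectors take the remaining positions.

For (b), use Lemma 5 to match the active labeled vectors to positions of stripe $v$ that are on for $j$. There are $4R/5$ such positions, so enough remain for the unrestricted vectors.

Multiply these $1+20K$ minors and the permitted entries of the spare vectors. The product is nonzero and has degree at most $20K+2<|\mathbb F|$ in each variable. ∎

### 4) The queries

For each vector $h$ assigned to a server of $G_e$, the client requests the form
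$$\sum_{(v,p)\text{ live}}h(v,p)\,\tau_e(v,p)\,Y_e(v,p),$$
where the $\tau_e(v,p)$ are nonzero scalars. The query is the ordered list of these forms, written in terms of the original messages $W_j$. Labeled vectors occupy fixed places in the list.

**Lemma 7.** For each $k$ and each $(u_1,\dots,u_6)$, the scalars can be chosen so that, for every set of type C3 and every $j$, the $W'_j$-parts of its active forms are linearly independent.

*Proof.* For $j=k$, distinct clusters use disjoint sets of symbols of $W'_k$. The claim then follows from (b) and (c) for any nonzero scalars.

Let $j\ne k$, and fix a set of type C3. All clusters at a vertex $v$ use the same $4R/5$ symbols of $W'_j$ in stripe $v$. We first find scalars that work for this set and this $j$, allowing zeros.

Orient each of the two triangles cyclically. For each triangle edge, set the scalars to 1 in the stripe of its head and to 0 in the stripe of its tail. Each stripe now carries the active forms of exactly one pair. By (b), their $W'_j$-parts are independent, and there are at most $4R/5-4$ of them.

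Each stripe also carries at most three spare forms, which come from three other clusters. By (c), the scalars of those clusters can turn their $W'_j$-parts into arbitrary vectors in that stripe. Choose them to preserve independence.

Hence a suitable minor is a nonzero polynomial in the scalars. Each scalar appears in only one column, so this minor has degree at most 1 in each variable.

There are $10\cdot10^6$ sets of type C3. Multiply the minors for all these sets and all $j\ne k$, together with all the scalars. The product has degree at most $10^7(K-1)+1<|\mathbb F|$ in each variable. ∎

### 5) Correctness and rate

By (a), the client recovers $Y_e(v,p)$ at every live position. At dead positions this symbol is zero.

Fix $(v,p)$. The five symbols $Y_e(v,p)$ with $e\ni v$ have the same contribution from the undesired messages. Their desired parts are $W'_k(v,p,a)$ for the five values $a\in\mathbb F_5$. Subtracting the symbol with $a=0$ from the other four recovers four symbols of $W'_k$. Doing this for all $(v,p)$ gives $W'_k$, and hence $W_k$.

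Each of the $30R$ symbols $Y_e(v,p)$ is at a dead position with probability $5^{-K}$. The rate is therefore
$$\frac{24R}{30R(1-5^{-K})}=C_{\mathcal P^\star}.$$

### 6) Privacy

Fix a colluding set. Let $H_j$ be the matrix whose rows are the $W'_j$-parts of its forms. The set receives $(H_1T_1,\dots,H_KT_K)$, split among its servers.

Given $k$ and the shifts, these matrices are independent, and $H_jT_j$ is uniform among the matrices of the same size and left kernel as $H_j$. It therefore suffices to show that the answer lengths and the left kernels have a joint law that does not depend on $k$.

For a single cluster, the lengths and kernels are functions of its two shifts, because nonzero column scalings do not change a left kernel.

*Type C1.* The three clusters use disjoint stripes, so each kernel is the direct sum of the three cluster kernels. Their six shifts are independent and uniform for every $k$.

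*Type C2.* Consider $P\cup G_{e'}$ with $P\subset G_e$. If $e$ and $e'$ are equal or disjoint, this is a subset of a set of type C1.

Otherwise, let $v$ be the vertex of $e$ outside $e'$. Only $P$ uses stripe $v$. By (b), every linear relation among the rows of $H_j$ has zero coefficients on the active forms of $P$. The inactive forms of $P$ give zero rows, in fixed places. Thus the lengths and kernels are functions of the two shifts of $G_{e'}$, which are independent and uniform for every $k$.

*Type C3.* By Lemma 7, each kernel is spanned by the coordinates of the inactive forms. The only remaining data are the lengths $2-d_e$ of the spare servers.

Fix a vertex $v$, and consider the five events that $G_e$ has a dead position in stripe $v$, for $e\ni v$. By Lemma 5, these events are disjoint, and each has probability $R\,5^{-K}$. The events at different vertices are independent. So the joint law of the $d_e$ does not depend on $k$. ∎

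## References

[1] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[2] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[3] X. Yao, N. Liu, and W. Kang, "The capacity of private information retrieval under arbitrary collusion patterns," arXiv:2001.03843, 2020.

[4] H. Sun and S. A. Jafar, "Optimal download cost of private information retrieval for arbitrary message length," *IEEE Trans. Inf. Forensics Security*, vol. 12, no. 12, 2017.

[5] Z. Zhang and J. Xu, "The optimal sub-packetization of linear capacity-achieving PIR schemes with colluding servers," *IEEE Trans. Inf. Theory*, vol. 65, no. 5, 2019.

[6] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, 2019.

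[7] G. S. Dornadula, M. Pant, G. R. Kurri, and P. Krishnan, "On the optimal message size in PIR under arbitrary collusion patterns," arXiv:2601.18440, 2026.

[8] O. Alrabiah and V. Guruswami, "An exponential lower bound on the sub-packetization of MSR codes," arXiv:1901.05112, 2019.

[9] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, no. 2, 1994.
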